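\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Id}{{\rm I}}

\begin{document}
\title{Retarded, neutral or advanced: deciding the type of analytic delayed differential-algebraic equations solvable by steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonlinear delayed differential-algebraic equations (DDAEs) of any index, with finitely many constant delays, that are solvable by steps: they can be written as a differential equation and an explicit algebraic equation, both driven by derivatives of the past. The data are polynomial, analytic everywhere, or analytic near an equilibrium. To such a DDAE we attach an exponent $\kappa\in\mathbb Q\cup\{-\infty\}$. Differentiation, shifts and elimination turn the DDAE into a retarded equation if and only if $\kappa<0$, and into a retarded or neutral one if and only if $\kappa\le0$. If $\kappa>0$, then $N$ steps consume $\kappa N+O(1)$ derivatives. An explicit number of steps determines the sign of $\kappa$, so the type is decidable for polynomial data over $\mathbb Q$. For this class, this solves a problem of Chen, Ghanes and Barbot. The retarded equation has no singularities. The neutral one may have a denominator, which we remove for one delay and polynomial or local data. As an application, we prove the principle of linearized stability for smooth solutions of retarded DDAEs and of neutral DDAEs with one delay.
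\end{abstract}

\noindent\textbf{Keywords:} nonlinear systems, time-delay, differential-algebraic equations, neutral and advanced type, loss of derivatives, linearized stability

\section{Introduction}\label{sec:1}
Complete the equations $\dot x_1=x_2$ and $0=x_3-x_1x_2$ by one of the following three, where $x(-1)$ stands for $x(t-1)$:
\begin{align*}
{\rm (a)}\quad x_2&=-x_1(-1)+\dot x_3(-1)-x_1(-1)\dot x_2(-1)-x_2(-1)^2,\\
{\rm (b)}\quad x_2&=-x_1(-1)+\dot x_3(-1)-x_1(-1)\dot x_2(-1),\\
{\rm (c)}\quad x_2&=-x_1(-1)+\dot x_3(-1).
\end{align*}
Each choice gives a delayed differential-algebraic equation (DDAE) in which the algebraic variable $x_2$ depends on derivatives of the past. All three have the same stable linearization at the origin. After one delay interval, however, the past itself obeys $\dot x_3=x_1\dot x_2+x_2^2$, and we obtain
\begin{align*}
{\rm (a)}\quad \dot x_1&=-x_1(-1),\\
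{\rm (b)}\quad \dot x_1&=-x_1(-1)+\dot x_1(-1)^2,\\
{\rm (c)}\quad \dot x_1&=-x_1(-1)+\dot x_1(-1)^2+x_1(-1)\ddot x_1(-1).
\end{align*}
These are delayed ordinary differential equations (ODEs) of retarded, neutral and advanced form. Inspection does not show whether further manipulations could improve the last two, nor how long one should look for such cancellations in a larger system.

It has long been known that the appearance of a DDAE does not reveal its type \cite{Campbell,AP}. Chen, Ghanes and Barbot \cite{CGB} reduce nonlinear DDAEs to delayed ODEs by a time-delay implicit function theorem, assuming a closedness and causality condition at each stage. They leave open the problem of determining when a given DDAE can be reformulated as a delayed ODE of retarded, neutral or advanced type.

We solve this problem for analytic DDAEs in the step form (\ref{Eq:step}) below, given globally or near an equilibrium. The index is arbitrary and the delays need not be commensurate. The type is the sign of one exponent $\kappa$, which equals $-1$, $0$ and $1$ in the three examples (Theorem~\ref{Thm:main}). For $n$ unknowns and delayed derivatives of order at most $\mu$, the sign can be read off after $O(n^2\mu)$ steps (Theorem~\ref{Thm:alg}). The retarded reformulation is always free of singularities. For one delay and polynomial or local data, the neutral one can also be chosen free of singularities (Theorem~\ref{Thm:neutral}). This allows us to work at equilibria, where ranks often drop, and to prove the principle of linearized stability for smooth solutions of retarded DDAEs and of neutral DDAEs with one delay (Theorem~\ref{Thm:stab}).

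For linear equations with constant coefficients, the type can be read from the characteristic quasi-polynomial \cite{BC}. Nonlinear DDAEs in Hessenberg form of index at most three are classified in \cite{AP}, and their linearization is justified in \cite{ZP}. Linear DDAEs are classified through the underlying delayed ODE in \cite{HM} and through the propagation of discontinuities in \cite{Unger18}. Existence of solutions for a class of nonlinear DDAEs, assumed not to be advanced, is proved in \cite{Unger20}. The criteria of \cite{HM,Unger18} detect advanced behaviour by the derivatives used in a single step, and that count does not separate (a), (b) and (c). The algorithm of \cite{AU} finds which equations to differentiate and shift from the pattern of occurring variables, so it does not see cancellations. For linear DDAEs of high index, \cite{Ha} proves stability with loss of derivatives under commutativity assumptions. To our knowledge, no necessary and sufficient criterion was known for nonlinear DDAEs of arbitrary index.

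Several of our tools are borrowed. Measuring growth by a Newton polygon and saturating a lattice come from the theory of singular points of linear differential equations \cite{GL,Kedlaya}. The linearity of high derivatives of an equation in the top derivatives of the unknown goes back to Hurwitz, see \cite{DL}. Interpolating between decay of low norms and growth of high norms is a standard device for nonlinear evolution equations.

Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} contains the classification and Section~\ref{sec:4} the finite test. Section~\ref{sec:5} treats the loss of derivatives, the removal of singularities and stability. Section~\ref{sec:6} lists what remains open.

\section{Notations and Preliminaries}\label{sec:2}
Let $\tau_1,\dots,\tau_m>0$ be linearly independent over $\mathbb Q$. We extend the notation of \cite{Xia,CGB} to several delays and to derivatives.

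\medskip
\begin{tabular}{p{0.13\textwidth}p{0.78\textwidth}}
$x^{(k)}(-\alpha)$ & $x^{(k)}(t-\alpha_1\tau_1-\dots-\alpha_m\tau_m)$ for $\alpha\in\mathbb N^m$, regarded as an independent variable. Its \emph{level} is $|\alpha|=\alpha_1+\dots+\alpha_m$.\\
$\cR$, $\cR_N$ & the ring of functions of finitely many of these variables, and the subring that uses only levels at most $N$.\\
jet order & the largest $k$ such that a function depends on some $x^{(k)}(-\alpha)$.\\
$D$, $\delta_i$ & the total time derivative and the backward shift by $\tau_i$; $\delta^\alpha=\delta_1^{\alpha_1}\cdots\delta_m^{\alpha_m}$.\\
$\partial$ & the time derivative as an operator symbol: $\partial a=a\partial+D(a)$, $\delta_ia=\delta_i(a)\delta_i$, $\partial\delta_i=\delta_i\partial$.\\
$\phi'$ & the linearization $\sum_{k,\alpha}\frac{\partial\phi}{\partial x^{(k)}(-\alpha)}\delta^\alpha\partial^k$ of $\phi$. We have $(D\phi)'=\partial\phi'$ and $(\delta_i\phi)'=\delta_i\phi'$.\\
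$\ord S$, $S_{\ge k}$ & the highest power of $\partial$ in an operator matrix $S$ (with $\ord0=-\infty$), and the part of $S$ with powers at least $k$. Coefficients stand on the left.
\end{tabular}
\medskip

A DDAE with unknown $x=(\xi,\eta)\in\mathbb R^d\times\mathbb R^{n-d}$, $0\le d\le n$, is in \emph{step form} if it reads
\begin{equation}\label{Eq:step}
\Xi:\qquad \dot\xi=f(\xi,\bu),\qquad \eta=g(\xi,\bu),\qquad \bu=\big(x^{(k)}(-\alpha)\big)_{|\alpha|=1,\ 0\le k\le\mu},
\end{equation}
where $\mu\ge1$. Throughout, ``function'' has one of three fixed meanings: a polynomial (the \emph{polynomial case}), an everywhere real-analytic function, or a real-analytic germ at the origin (the \emph{local case}, in which $f(0)=0$ and $g(0)=0$). A \emph{solution} is a smooth function on an interval $[-\max\tau_i,T)$, $T>0$, that satisfies (\ref{Eq:step}) for $t\ge0$.

The step form is what index reduction produces locally when the delayed state is treated as an input and the usual rank hypotheses hold, see \cite[Hypothesis 3.3 and (3.11)]{Unger20}. It also includes all explicit delayed ODEs of the three types. Independence of the $\tau_i$ is no restriction. Finitely many positive delays are always nonnegative integer combinations of independent positive ones (in their rational span, enclose them in a rational simplicial cone with positive generators), and composite delays are removed by adding shifted copies of $x$ to $\eta$. Commensurate delays give $m=1$.

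\subsection*{Consequences of the equations}
Put $G=(\dot\xi-f,\ \eta-g)$. Let $\cI_N\subset\cR_N$ be the ideal generated by the components of $D^k\delta^\alpha G$ for $k\ge0$ and $|\alpha|<N$. Let $\cI=\bigcup_N\cI_N$, and write $\equiv$ for congruence modulo $\cI$. Each element of $\cI$ vanishes along all solutions after a fixed time; in the local case, finitely many derivatives of the solution must stay small. As usual in the algebraic framework, only differentiation, shifts and elimination are allowed. A relation that needs integration over a delay interval, such as $\xi=\xi(-1)$ for $\dot\xi=0$, is not counted as a consequence.

The generators of $\cI_N$ form a triangular system. By successive substitution they express every variable of level at most $N$ through the \emph{free variables}
$$\xi(-\alpha),\quad|\alpha|<N,\qquad\text{and}\qquad x^{(k)}(-\alpha),\quad|\alpha|=N,\ k\ge0 .$$
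This is the method of steps in symbolic form. It gives a homomorphism $\pi_N$ from $\cR_N$ onto the ring $\cA_N$ of functions of the free variables, with kernel $\cI_N$ by Hadamard's lemma. Thus $\cA_N$ is an integral domain and inherits the derivation $D$. The direct limit $\cA=\cR/\cI$ is also an integral domain. The shifts are injective on $\cA$, because $\pi_{N+1}\delta_i=\delta_i\pi_N$ and $\delta_i$ only renames free variables. Let $\cK$ be the fraction field of $\cA$.

\begin{defn}\label{Def:type}
A \emph{reformulation} of $\Xi$ is a vector $z$ of elements of $\cR$, whose first $n$ components are $x$, together with an identity
\begin{equation}\label{Eq:ref}
q(\bz)\,\dot z\equiv\phi(\bz,\dot\bz_-),\qquad q(\bz)\notin\cI .
\end{equation}
Here $q$ is scalar, $\bz$ lists finitely many $z(-\alpha)$, and $\dot\bz_-$ lists finitely many $\dot z(-\alpha)$ with $\alpha\ne0$. In the local case $z$ vanishes at the origin. The reformulation is \emph{nonsingular} if $q=1$, and \emph{retarded} if $\dot\bz_-$ is absent. The DDAE is of \emph{retarded type} if it has a retarded reformulation, of \emph{neutral type} if it has a reformulation but no retarded one, and of \emph{advanced type} otherwise.
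\end{defn}

Differentiating $\eta=g$ always gives a delayed ODE with higher delayed derivatives. Advanced type means that these cannot be avoided. Conversely, after a fixed initial interval, every solution of $\Xi$ (small, in the local case) is obtained by integrating a nonsingular reformulation, if there is one. Like any underlying ODE, (\ref{Eq:ref}) may have further solutions, whose initial functions do not come from $\Xi$.

\subsection*{The one-step operator}
An \emph{operator} is a matrix of formal series $\sum_{k\le k_0}S_k\partial^k$, where the $S_k$ are polynomials of bounded degree in $\delta_1,\dots,\delta_m$. The coefficients lie in $\cK$ unless stated otherwise. Products are computed by
\begin{equation}\label{Eq:Leibniz}
\partial^ka=\sum_{i\ge0}\binom kiD^i(a)\,\partial^{k-i},\qquad k\in\mathbb Z.
\end{equation}
An operator is \emph{differential} if it has no negative powers of $\partial$. Its \emph{delay-free part} is its part of degree zero in $\delta$.

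The ring $\cK(\delta]$ of polynomials in $\delta_1,\dots,\delta_m$ over $\cK$ is a domain. It is left Noetherian, by Dickson's lemma applied to leading exponents. Hence it has a skew field of fractions $\mathbb D$, to which $D$ extends \cite{GW}. The entries of all operators therefore lie in the skew field $\mathbb F=\mathbb D((\partial^{-1}))$, where $\ord(ab)=\ord a+\ord b$.

The variational operator of $\Xi$ is $P=G'$, and $\ord P\le\mu$. Every element of $\cI$ has the form $Q(G)$ for a differential operator $Q$ with coefficients in $\cR$, and
\begin{equation}\label{Eq:lin}
Q(G)'\equiv QP .
\end{equation}
The delay-free part of $P$ is
$$P_0=\begin{bmatrix}\partial-f_\xi&0\\-g_\xi&\Id\end{bmatrix}.$$
A geometric series gives an inverse of $P_0$ of order at most zero, with coefficients in $\cR_1$. Define the \emph{one-step operator} $H$ and the numbers $\ell_N$ by
\begin{equation}\label{Eq:H}
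P=P_0(\Id-H),\qquad \ell_N=\ord H^N\ \text{ computed modulo }\cI .
\end{equation}
The operator $H$ has order at most $\mu$ and is homogeneous of degree one in $\delta$. The coefficients of $H^N$ lie in $\cR_N$.

\section{Classification theorem for delayed differential-algebraic equations}\label{sec:3}

\begin{thm}\label{Thm:main}
Let $\Xi$ be in step form (\ref{Eq:step}), with polynomial, everywhere analytic or local analytic data. The limit $\kappa=\lim\ell_N/N$ exists, and it is $-\infty$ or a rational number with denominator at most $n$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Xi$ has a reformulation.
\item[(ii)] The variational equation has one. That is, there are differential operators $Z,S,Q_1,Q_2$, matrices $B,C$ over $\cK(\delta]$ with $B$ having no delay-free part, and $\beta\in\mathbb N^m$, such that
$$\big((\Id-B)\partial-C\big)Z=Q_1P,\qquad SZ=\delta^\beta\Id+Q_2P .$$
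\item[(iii)] $\kappa\le0$.
\end{itemize}
They remain equivalent if we require a retarded reformulation in (i), $B=0$ in (ii), and $\kappa<0$ in (iii). In that case there is a nonsingular retarded reformulation
\begin{equation}\label{Eq:ret}
x^{(K)}\equiv\phi,\qquad\text{with }\phi\in\cR^n\text{ of jet order less than }K .
\end{equation}
Hence $\Xi$ is of retarded, neutral or advanced type according as $\kappa<0$, $\kappa=0$ or $\kappa>0$.
\end{thm}

\begin{rem}
In (ii) the one-forms $Z\,{\rm d}x$ need not be exact, and ${\rm d}x$ may be recovered from them using derivatives and even forward shifts. So there is no integrability obstruction, and the type cannot be improved by more general transformations with coefficients in $\cK$, bicausal or not. The closedness and causality condition of \cite{CGB} is not needed.
\end{rem}

The proof uses two lemmas. The first describes the growth of $\ell_N$.

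\begin{lem}\label{Lem:growth}
Either $H^n\equiv0$, or there is a rational $\kappa\le\mu$ with denominator at most $n$ such that
\begin{equation}\label{Eq:growth}
\kappa N\le\ell_N\le\kappa N+(n-1)(\mu-\kappa)\qquad\text{for all }N\ge0 .
\end{equation}
\end{lem}
\begin{proof}
Work in the left $\mathbb F$-vector space of rows of length $n$. For each unit row $v$, let $r\le n$ be minimal such that
\begin{equation}\label{Eq:rec}
vH^r=\sum_{i<r}a_i\,vH^i,\qquad a_i\in\mathbb F .
\end{equation}
If all $a_i$ vanish for all $v$, then $H^n\equiv0$. Otherwise let $\kappa$ be the maximum of $(\ord a_i)/(r-i)$ over all $v$ and $i$.

For the lower bound, fix a row $v$ that attains the maximum. The ring $\mathbb F[X]$, with $X$ central, acts on rows by $(aX^i)v=avH^i$, and $p=X^r-\sum a_iX^i$ annihilates $v$. Give the term $aX^i$ the weight $\ord a+\kappa i$, and call the terms of largest weight in a polynomial \emph{dominant}. The lowest and the highest exponents of the dominant terms are both additive under multiplication. Since $p$ has at least two dominant terms, so has every nonzero multiple of $p$.

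For $N\ge r$, divide: $X^N=sp+\sum_{i<r}\rho_iX^i$. If every $\rho_iX^i$ had weight less than $\kappa N$, then $sp$ would have only one dominant term. Hence $\ord\rho_i\ge\kappa(N-i)$ for some $i$. Let $V$ be the matrix with the independent rows $v,vH,\dots,vH^{r-1}$, and let $V^\dagger$ be a right inverse of $V$. Then $(\rho_0,\dots,\rho_{r-1})=vH^NV^\dagger$. It follows that $\ell_N\ge\kappa N-c_0$ for a constant $c_0$. Since $M\ell_N\ge\ell_{MN}\ge\kappa MN-c_0$ for $N\ge1$ and all large $M$, we get $\ell_N\ge\kappa N$. In particular $\kappa\le\mu$.

For the upper bound, take any unit row $v$ and put $b_N=\ord(vH^N)-\kappa N$. Multiplying (\ref{Eq:rec}) on the right by $H^N$ gives $b_{N+r}\le\max_{i<r}b_{N+i}$. For $i<r$ we have $b_i\le(\mu-\kappa)i\le(n-1)(\mu-\kappa)$. Induction finishes the proof.
\end{proof}

The second lemma turns a linear operator identity into a nonlinear equation.

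\begin{lem}\label{Lem:lift}
Let $W$ be a differential operator with coefficients in $\cR$, of degree zero in $\delta$, whose first $n$ rows form $\Id_n$. Suppose that, over $\cK$,
\begin{equation}\label{Eq:cert}
(\Id-A)W=YP
\end{equation}
for operators $A$ and $Y$, where $\ord A\le0$ and $A$ has no delay-free part. Then $\Xi$ has a reformulation that is affine in $\dot\bz_-$. It is nonsingular if $A$ and $Y$ have coefficients in $\cA$. If moreover $W=\Id_n$ and $\ord A<0$, it has the form (\ref{Eq:ret}).
\end{lem}
\begin{proof}
Put $w=\ord W$. Choose a nonzero $q\in\cA$ that clears the denominators in $(\partial^\mu Y)_{\ge0}$ and in $(\partial^\mu(\Id-A))_{\ge\mu-w}$, taking $q=1$ if there are none. Write
$$Q=q\,(\partial^\mu Y)_{\ge0},\qquad \sum_{j=0}^wC_j\partial^{\mu-j}=q\,(\partial^\mu(\Id-A))_{\ge\mu-w}.$$
Then $C_0=q\Id-B$, where $B$ has no delay-free part, and $B=0$ if $\ord A<0$. Lift $q,B,C_1,\dots,C_w,Q$ to coefficients in $\cR$, and let $\Phi=Q(G)$. The components of $\Phi$ lie in $\cI$. By (\ref{Eq:lin}), (\ref{Eq:cert}) and $\ord P\le\mu$,
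\begin{equation}\label{Eq:Phi}
\Phi'\equiv\sum_{j=0}^wC_j\partial^{\mu-j}W+(\text{order}<\mu).
\end{equation}

Let $K$ be a large integer, and call a function \emph{low} if its jet order is less than $K$. For an operator $S$ with coefficients in $\cR$, let $[S]$ be the result of applying $S_{\ge K}$ to $x$. By (\ref{Eq:Leibniz}), for a fixed $S$ the jet orders of the coefficients of $(\partial^KS)_{\ge K-1}$ are bounded independently of $K$. We may therefore choose $K$ so that $q$ and all coefficients used below are low.

The linearization of $D^{K-\mu}\Phi$ is $\partial^{K-\mu}\Phi'$. So the partial derivatives of $D^{K-\mu}\Phi$ with respect to variables of jet order at least $K$ are low. This means that
$$D^{K-\mu}\Phi=[\partial^{K-\mu}\Phi']+(\text{a low function}).$$
Put $y_j=[\partial^{K-j}W]$ for $0\le j\le w$. Multiplying (\ref{Eq:Phi}) by $\partial^{K-\mu}$ gives
$$\partial^{K-\mu}\Phi'\equiv\sum_{j=0}^w\tilde C_j\partial^{K-j}W+(\text{order}<K),$$
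where the $\tilde C_j$ are polynomials in $\delta$ with low coefficients and $\tilde C_0=C_0$. Thus $\sum_j\tilde C_jy_j$ is congruent to a low function. With $z=(x,\dot x,\dots,x^{(K-1)},y_1,\dots,y_w)$, this reads
\begin{equation}\label{Eq:y0}
q\,y_0\equiv By_0+\psi(\bz).
\end{equation}

It remains to relate $y_0$ to $\dot z$. The first $n$ components of $y_0$ are $x^{(K)}$. For $1\le j\le w$ we have
$$y_{j-1}=Dy_j+b_jx^{(K)},$$
where $b_j$ is the low coefficient of $\partial^{K-1}$ in $\partial^{K-j}W$. Hence $\dot z=a(\bz)+b(\bz)y_0$ for suitable $a$ and $b$. Conversely $y_0=e(\bz)\dot z$ for a matrix $e$, by the case $j=1$, or by $y_0=Wx^{(K)}$ if $w=0$. Substituting in (\ref{Eq:y0}) gives the reformulation
$$q\dot z\equiv qa+b\,\big(B(e\dot z)+\psi\big).$$
If $W=\Id_n$, $q=1$ and $B=0$, then (\ref{Eq:y0}) is (\ref{Eq:ret}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
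The assertion on $\kappa$ is Lemma~\ref{Lem:growth}, with $\kappa=-\infty$ if $H^n\equiv0$.

(i)$\Rightarrow$(ii): Linearize (\ref{Eq:ref}), use (\ref{Eq:lin}) and divide by $q$. This gives the first identity with $Z=z'$, and $B=0$ for a retarded reformulation. The second holds with $S=[\Id_n\ \,0]$, $\beta=0$ and $Q_2=0$.

(ii)$\Rightarrow$(iii): Let $C_0$ be the delay-free part of $C$, and put $A=(\partial-C_0)^{-1}(B\partial+C-C_0)$. The first identity becomes $(\partial-C_0)(\Id-A)Z=Q_1P_0(\Id-H)$. Neither $A$ nor $H$ has a delay-free part, so $\Id-A$ and $\Id-H$ are invertible as formal power series in $\delta$. Using the second identity, we find
$$\delta^\beta\sum_{N\ge0}H^N=S\Big(\sum_{j\ge0}A^j\Big)(\partial-C_0)^{-1}Q_1P_0-Q_2P_0 .$$
The part of degree $N+|\beta|$ on the left has order $\ell_N$. Since $\ord A\le0$, the $\ell_N$ are bounded above, and $\kappa\le0$. If $B=0$, then $\ord A^j\le-j$. Each $A^j$ contributes to only finitely many degrees, so $\ell_N\to-\infty$. Lemma~\ref{Lem:growth} then gives $\kappa<0$.

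(iii)$\Rightarrow$(i): If $\kappa<0$, choose $N$ with $\ell_N<0$. Then
$$\Id-H^N=(\Id+H+\dots+H^{N-1})P_0^{-1}P .$$
This is (\ref{Eq:cert}) with $W=\Id$, $A=H^N$ and coefficients in $\cA$. Lemma~\ref{Lem:lift} gives (\ref{Eq:ret}).

Now let $\kappa=0$, so that $\ell_N\le c:=(n-1)\mu$ for all $N$. Let $\Lambda_N$ be the left module generated by the rows of $\Id,H,\dots,H^N$ over the ring of scalar operators of order at most zero. The quotients $\Lambda_N/\Lambda_0$ form an increasing chain of submodules in a free left $\cK(\delta]$-module of rank $nc$. The chain stops, so for some $N\ge1$,
$$H^N=\sum_{j<N}A_jH^j,\qquad\ord A_j\le0 .$$
Taking homogeneous parts, we may assume that $A_j$ has degree $N-j\ge1$ in $\delta$. With $A=\sum_jA_j$ we have
$$\Id-A=(\Id-H^N)-\sum_{j<N}A_j(\Id-H^j).$$
The right side is a left multiple of $\Id-H=P_0^{-1}P$. Lemma~\ref{Lem:lift} applies with $W=\Id$.
\end{proof}

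\section{An algorithm for checking the type}\label{sec:4}
To compute $\ell_N$ we must decide whether a given function lies in $\cI$. A priori, a cancellation could appear only after very many steps. For general systems of algebraic difference equations, the number of shifts needed to find all consequences of a given order admits no bound in terms of degrees, orders and the number of variables \cite[Section 5.3]{OPS}. Consistency of general algebraic delay-differential systems can be tested \cite{LOPS}, but that is a different question from membership. For the step form, all cancellations appear within $n$ further steps.

\begin{lem}\label{Lem:hidden}
A function $\phi\in\cR_N$ lies in $\cI$ if and only if $\pi_{N+n}\phi=0$.
\end{lem}

The number $n$ cannot be lowered: for $x_1=0$, $x_{i+1}=x_i(-1)$, the relation $x_n\equiv0$ needs $n$ steps. We prove the lemma after Theorem~\ref{Thm:alg}.

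\begin{algorithm}[ht]
\caption{Type of a DDAE in step form}\label{Alg:1}
\begin{algorithmic}[1]
\REQUIRE $f$ and $g$
\ENSURE \emph{RETARDED / NEUTRAL / ADVANCED}
\STATE Set $c\leftarrow(n-1)\mu$ and $N\leftarrow n(c+1)$.
\STATE Expand $H$ down to the power $\partial^{-(N-1)\mu}$ and compute $R\leftarrow(H^N)_{\ge0}$.
\STATE Apply $\pi_{N+n}$ to the coefficients of $R$.
\IF{$R=0$}
\RETURN \emph{RETARDED}
\ELSIF{$\ord R\le c$}
\RETURN \emph{NEUTRAL}
\ELSE
\RETURN \emph{ADVANCED}
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{Thm:alg}
For $\Xi$ as in Theorem~\ref{Thm:main}, Algorithm~\ref{Alg:1} returns the type. It uses finitely many ring operations, differentiations, substitutions and tests of whether a function vanishes identically. In particular, the type is decidable when $f$ and $g$ are polynomials over $\mathbb Q$.
\end{thm}
\begin{proof}
The terms of $H$ omitted in line 2 contribute only negative powers of $\partial$ to $H^N$. By Lemma~\ref{Lem:hidden}, after line 3 we have $R=0$ if $\ell_N<0$, and $\ord R=\ell_N$ otherwise. Now use Lemma~\ref{Lem:growth}. If $\kappa=-\infty$, then $H^N\equiv0$. If $\kappa$ is finite and negative, then $\kappa\le-1/n$ and
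$$\ell_N\le\kappa(N-n+1)+c\le-\frac{nc+1}{n}+c<0 .$$
If $\kappa=0$, then $0\le\ell_N\le c$. If $\kappa>0$, then $\kappa\ge1/n$ and $\ell_N\ge c+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:hidden}]
We may replace $\phi$ by $\pi_N\phi$. Later substitutions neither change nor reintroduce the variables $\xi(-\alpha)$ with $|\alpha|<N$. By taking Taylor coefficients in them, we may assume that $\phi$ depends only on variables of level $N$.

\emph{Step 1: a cascade.} Start from a free signal $x_{[0]}=u$. Let $x_{[i]}=(\xi_{[i]},\eta_{[i]})$ obey (\ref{Eq:step}), with $\bu$ formed from $x_{[i-1]}$. Evaluation at $x_{[j]}$ defines a homomorphism $\theta_j$ from $\cR$ to the ring of functions of the variables $u^{(k)}(-\alpha)$ and $\xi_{[1]}(-\alpha),\dots,\xi_{[j]}(-\alpha)$. It commutes with $D$ and the shifts. For our $\phi$, the function $\theta_j\phi$ is $\pi_{N+j}\phi$ with its variables renamed. So it suffices to show that the ideals $\cJ_j=\ker\theta_j$ are constant for $j\ge n$.

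Substituting $x_{[1]}$ for $u$ and renumbering the stages turns $\theta_j$ into $\theta_{j+1}$. Hence $\cJ_j\subset\cJ_{j+1}$. We also obtain $\theta_{j+1}a$ from $\theta_1a$ by substituting $x_{[j]}$ for $u$ and the new variable $\xi_{[j+1]}$ for $\xi_{[1]}$. Thus $a\in\cJ_{j+1}$ if and only if all Taylor coefficients of $\theta_1a$ in the variables $\xi_{[1]}(-\alpha)$ lie in $\cJ_j$, once $u$ is renamed $x$. This rule does not depend on $j$. So the chain is constant from its first equality on.

\emph{Step 2: a dimension.} Call a finite family of functions \emph{independent} if the differentials of all their images under the operators $D^k\delta^\alpha$ are linearly independent over the fraction field. Let $e_j$ be the supremum of the sizes of independent families in $\theta_j\cR$. Applying the $M^{m+1}$ operators with $k,\alpha_1,\dots,\alpha_m<M$ to a fixed family of functions of $u$ involves at most $n(M+O(1))^{m+1}$ variables. Therefore $e_0\le n$. It remains to prove that
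\begin{equation}\label{Eq:drop}
\cJ_j\ne\cJ_{j+1}\quad\Longrightarrow\quad e_j\ge e_{j+1}+1 ,
\end{equation}
since the chain then has at most $n$ strict inclusions.

\emph{Step 3: proof of (\ref{Eq:drop}).} Take $a_0\in\cJ_{j+1}\setminus\cJ_j$, and take $a_1,\dots,a_e$ whose images under $\theta_{j+1}$ are independent. Introduce a second free signal $v$ and a constant parameter $\varepsilon$. Let $\tilde a_i$ be obtained from $\theta_ja_i$ by renumbering the stages and substituting $x_{[1]}+\varepsilon v$ for $u$. Derivatives are taken along this perturbed cascade. At $\varepsilon=0$ we have $\tilde a_i=\theta_{j+1}a_i$.

The function $\tilde a_0$ is nonzero because $\theta_ja_0\neq0$, and it vanishes at $\varepsilon=0$. It depends on $\varepsilon$ and $v$ only through the products $\varepsilon v^{(k)}(-\alpha)$. By analyticity, $\tilde a_0=\varepsilon^r\psi$ with $r\ge1$, where $\psi_0=\psi|_{\varepsilon=0}$ is a nonzero homogeneous polynomial of degree $r$ in the variables $v^{(k)}(-\alpha)$.

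Order the variables $v_l^{(k)}(-\alpha)$ lexicographically by $(k,\alpha,l)$. If $v_l^{(k_0)}(-\alpha_0)$ is the largest one in $\psi_0$, then $v_l^{(k_0+k)}(-\alpha_0-\alpha)$ is the largest one in $D^k\delta^\alpha\psi_0$. These variables are all distinct, and $v$ does not occur in any $D^k\delta^\alpha\theta_{j+1}a_i$. So $\psi_0,\theta_{j+1}a_1,\dots,\theta_{j+1}a_e$ are independent.

Consequently, any finite set of the functions $D^k\delta^\alpha\psi$ and $D^k\delta^\alpha\tilde a_i$, $i\ge1$, has a maximal Jacobian minor, in variables other than $\varepsilon$, that is nonzero at $\varepsilon=0$. This minor remains a nonzero function when $\psi$ is replaced by $\varepsilon^r\psi=\tilde a_0$. By the chain rule, $\theta_ja_0,\dots,\theta_ja_e$ are independent. This proves (\ref{Eq:drop}).
\end{proof}

\begin{example}\label{Ex:1}
1) In the systems of Section~\ref{sec:1}, let $\omega$ be the right side of the third equation. The step form has $\xi=x_1$, $f=\omega$ and $g=(\omega,x_1\omega)$. Write $\omega'=\delta r$. Then $H\equiv b\,\delta r$ with $b=(\partial^{-1},\ 1,\ x_2\partial^{-1}+x_1)^T$, so $\kappa=\ord(rb)$. Using $\dot x_1\equiv x_2$, we find
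$${\rm(a)}\ \ rb\equiv-\partial^{-1},\qquad{\rm(b)}\ \ rb\equiv2x_2-\partial^{-1},\qquad{\rm(c)}\ \ rb\equiv x_1\partial+2x_2+(\dot x_2-1)\partial^{-1}.$$
Here $x_1$ is a free variable, and every $\pi_Nx_2$, $N\geq 1$, contains the linear term $-x_1(-1)$. So neither lies in $\cI$, and $\kappa=-1,0,1$. The forms found in Section~\ref{sec:1} cannot be improved.

2) For $x_1=\dot x_n(-1)$, $x_{i+1}=x_i(-1)$, we have $H^n=\partial\delta^n\Id$ and $\kappa=1/n$. The bound on the denominator is attained.

3) The constraint $x_1x_1(-1)+x_2x_2(-1)=1$ violates the condition of \cite{CGB}, as shown in Example 1 there. Couple it with $\dot x_1=-x_1(-1)$ and solve for $x_2$ near the equilibrium $(0,1)$. Then $\ord H=0$. The coefficient of $\partial^0$ is triangular, with diagonal entries $0$ and $-(x_2/x_2(-1))\delta$. It is not nilpotent, so the type is neutral.
\end{example}

\section{Applications to solutions and their stability}\label{sec:5}
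We first count the derivatives used by the method of steps. Put $\kappa_+=\max(\kappa,0)$ and $\lambda_N=\max_{0\le j\le N}\ord\pi_jH^j$, where $\pi_j$ acts on coefficients.

\begin{pro}\label{Pro:loss}
For $\Xi$ as in Theorem~\ref{Thm:main}, the functions $\pi_Nx^{(k)}(-\alpha)$, $|\alpha|\le N$, have jet order at most $k+\lambda_N$. For each $k\ge1$ this value is attained. Moreover,
$$\kappa_+N\le\lambda_N\le\kappa_+N+(2n-1)\mu .$$
\end{pro}
For one delay, the formulas for $x$ and $\dot x$ on the first $N$ steps thus use exactly $\lambda_N+1$ derivatives of the initial function. This number never exceeds $2n\mu$ if $\kappa\le0$, and it is $\kappa N+O(1)$ if $\kappa>0$.

\begin{proof}
For $\psi\in\cR_N$, let $\psi'_j$ be the part of $\psi'$ of degree $j$ in $\delta$, and put
$$\Theta\psi=\pi_N\sum_{j=0}^N\psi'_jH^{N-j}.$$
The map $\Theta$ obeys the product rule, and $\Theta D\psi=\partial\,\Theta\psi$. By (\ref{Eq:H}) it annihilates $\delta^\alpha G$ for $|\alpha|<N$. Hence it annihilates $\cI_N$, and $\Theta=\Theta\pi_N$. Let $\bxi$ list the $\xi(-\alpha)$ with $|\alpha|<N$. For $\psi\in\cA_N$ we have
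\begin{equation}\label{Eq:Theta}
\Theta\psi=\psi_{\bxi}\,\Theta\bxi+\psi'_N,\qquad\ord\Theta\bxi\le\lambda_N .
\end{equation}
Take $\psi=\pi_Nx^{(k)}(-\alpha)$. Then $\Theta\psi=\partial^k\delta^\alpha\pi_{N-|\alpha|}H^{N-|\alpha|}$. This has order at most $k+\lambda_N$, with equality for some $\alpha$. By (\ref{Eq:Theta}), $\psi'_N$ obeys the same bound, with equality for that $\alpha$ if $k\ge1$. This proves the first two assertions.

Clearly $\lambda_N\ge\max(0,\ell_N)\ge\kappa_+N$. For $j\le n$ we have $\ord\pi_jH^j\le n\mu$. For $j>n$, write $H^j=H^{j-n}H^n$; Lemma~\ref{Lem:hidden} gives $\ord\pi_jH^j\le\ell_{j-n}+n\mu$. Finally $\ell_i\le\kappa_+i+(n-1)\mu$, by Lemma~\ref{Lem:growth} for $i\ge n$ and by $\ell_i\le i\mu$ for $i<n$.
\end{proof}

In the neutral case, the denominator $q$ in (\ref{Eq:ref}) may vanish along a solution of interest. For one delay we can remove it by adding variables.

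\begin{thm}\label{Thm:neutral}
Let $\Xi$ be in step form with one delay and polynomial or local analytic data. If $\kappa=0$, then $\Xi$ has a nonsingular reformulation
\begin{equation}\label{Eq:neutral}
\dot z\equiv\sum_{j=1}^{J}B_j(\bz)\,\dot z(-j)+\phi(\bz).
\end{equation}
\end{thm}
\begin{proof}
Put $\lambda=(2n-1)\mu$ and write $\pi_NH^N=h_N\delta^N$. By Proposition~\ref{Pro:loss}, $\ord h_N\le\lambda$. The coefficients of $h_N$ depend on $\bxi=(\xi,\dots,\xi(-N+1))$ and on the derivatives of $x(-N)$.

\emph{Step 1: the coefficients of $(h_N)_{\ge1}$ have jet order at most $2\lambda+1$.} The functions $X=\pi_Nx$ and $F=\pi_ND\bxi$ have jet order at most $\lambda+1$. Since $\Theta F=\partial\,\Theta\bxi$, formula (\ref{Eq:Theta}) gives
$$h_N\delta^N=\Theta X=X_{\bxi}(\partial-F_{\bxi})^{-1}F'_N+X'_N .$$
The positive powers of $\partial$ on the right involve at most $\lambda$ total derivatives of the coefficients shown. In $\cA_N$, the derivation $D$ maps functions of jet order at most $k$ to functions of jet order at most $k+1$, for every $k\ge\lambda$. The claim follows.

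\emph{Step 2: choice of $W$.} Take a row of some $h_N$, $N\ge0$, take one of its Taylor coefficients in $\bxi$, and rename $x(-N)$ as $x$. Let $\mathcal S$ be the set of all rows so obtained; it contains the unit rows. Let $\mathcal U$ be the Noetherian ring of functions of $x,\dot x,\dots,x^{(2\lambda+1)}$. By Step 1, the rows $s_{\ge1}$, $s\in\mathcal S$, lie in a free $\mathcal U$-module of rank $n\lambda$. Hence finitely many of them generate the module $M$ spanned by all of them. Let $W$ consist of $\Id_n$ followed by these generators.

\emph{Step 3: invariance.} Let $\Lambda$ be the left module generated by the rows of $\delta W$ over the scalar operators of order at most zero and degree zero in $\delta$, with coefficients in $\cA$. We show that $sH\in\Lambda$ for every $s\in\mathcal S$.

Write $\pi_1(sH)=\tilde s\delta$. We have $h_{N+1}\delta^{N+1}=\pi_{N+1}(h_N\delta^NH)$. In this product the coefficients of $h_N$ are not differentiated, and $\delta^NH$ does not involve $\bxi$. So if $s$ comes from $h_N$, then $\tilde s$ is, up to a shift, the same Taylor coefficient of the same row of $h_{N+1}$. The Taylor coefficients of $\tilde s$ in the remaining variable $\xi$ therefore lie in the shifted set $\delta(\mathcal S)$.

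Thus $\tilde s_{\ge1}$ depends only on $\xi,x(-1),\dots,x^{(2\lambda+1)}(-1)$, and its Taylor coefficients in $\xi$ lie in $\delta(M)$. It follows that $\tilde s_{\ge1}$ lies in the module generated by $\delta(M)$ over the functions of these variables. This is clear in the polynomial case. In the local case it holds modulo every power of the maximal ideal, and Krull's intersection theorem applies. Hence $\tilde s_{\ge1}\delta\in\Lambda$. The rest of $\tilde s\delta$ has order at most zero, and lies in $\Lambda$ because $W$ contains $\Id_n$. So $sH\in\Lambda$.

In particular the rows of $H$ lie in $\Lambda$. Since $s-s_{\ge1}$ has order at most zero, $s_{\ge1}H\in\Lambda$ as well. Therefore $WH\equiv AW$, where $A$ has order at most zero, is homogeneous of degree one in $\delta$, and has coefficients in $\cA$. Then $(\Id-A)W\equiv WP_0^{-1}P$, and Lemma~\ref{Lem:lift} gives (\ref{Eq:neutral}).
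\end{proof}

Now suppose that $f(0)=0$ and $g(0)=0$. Evaluating the coefficients of $P$ at the origin gives a polynomial matrix $\bar P(\partial,\delta)$. Put $p=\det\bar P$. The characteristic function is $\chi(s)=p(s,e^{-s\tau_1},\dots,e^{-s\tau_m})$. A reformulation may have unstable modes that do not belong to $\Xi$, so the next result does not follow by applying the classical theorem to it.

\begin{thm}[linearized stability]\label{Thm:stab}
Let $\Xi$ be as in Theorem~\ref{Thm:main}, with an equilibrium at the origin. Assume that $\Xi$ is of retarded type, or of neutral type with one delay. Assume that all zeros of $\chi$ satisfy $\operatorname{Re}s\le-\gamma_0$ for some $\gamma_0>0$. Then there are an integer $K$ and constants $C,\epsilon,\gamma>0$ such that every smooth solution whose initial function has $C^K$ norm $\varrho\le\epsilon$ extends to all $t\ge0$ and satisfies
$$|x^{(i)}(t)|\le C\varrho\,e^{-\gamma t},\qquad0\le i\le\mu .$$
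\end{thm}
\begin{proof}
Passing to germs at the origin does not change the $\ell_N$, by analyticity. So we may work in the local case. Theorems~\ref{Thm:main} and~\ref{Thm:neutral} give a reformulation (\ref{Eq:neutral}), without the sum in the retarded case. There are $b$, $T_0$ and $\epsilon_0$ such that it holds for $t\ge T_0$, as long as the derivatives of $x$ up to order $b$ stay below $\epsilon_0$. Enlarge $b$ so that $b\ge n\mu+1$ and $\dot z$ has jet order at most $b$. Enlarge $T_0$ so that all delayed arguments below are defined. Fix $\gamma$ with $0<2\gamma<\min(\gamma_0,1)$.

By the method of steps, if $K$ is large and $\varrho$ is small, the solution exists up to $T_0$, and any prescribed number of its derivatives are $O(\varrho)$ there. For $T\ge T_0$ in the interval of existence, put
$$E=E(T)=\sup_{t\le T}\ e^{\gamma t}\max_{i\le b}|x^{(i)}(t)| .$$
We show that $E\le C(\varrho+E^2)$ as long as $E$ stays below a fixed small constant. Constants below do not depend on $T$.

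\emph{Step 1: decay of $x$.} Let $\bar H$ be $H$ evaluated at the origin. Its entries lie in the commutative valued field $\mathbb R(\delta)((\partial^{-1}))$, and $\ord\bar H^N\le\ell_N$. So its eigenvalues, in an algebraic closure, have order at most $\kappa$. From $p=\det\bar P_0\,\det(\Id-\bar H)$ we get
$$p=p_0(\delta)\partial^d+(\text{lower powers of }\partial),\qquad p_0(0)=1,$$
with $p_0=1$ if $\kappa<0$. Thus $(\partial+1)p$ is a scalar operator with constant coefficients, which is retarded, or neutral with commensurate delays. Its characteristic roots satisfy $\operatorname{Re}s\le-\min(\gamma_0,1)$. For such an operator, initial data of size $\varrho$ and a forcing bounded by $Me^{-2\gamma t}$ give a solution bounded by $C(\varrho+M)e^{-2\gamma t}$, see \cite{BC,Henry,HVL}.

Write $G=\bar Px-r$, where $r$ vanishes to second order at the origin. For $t\ge T_0$,
$$(\partial+1)p\,x=(\partial+1)(\operatorname{adj}\bar P)\,r .$$
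The right side has jet order at most $b$, so it is bounded by $CE^2e^{-2\gamma t}$. Hence
\begin{equation}\label{Eq:low}
|x(t)|\le C(\varrho+E^2)e^{-2\gamma t}.
\end{equation}

\emph{Step 2: growth of high derivatives.} Let $k\ge b$, and let $a(t)$ be the supremum of $|z^{(k+1)}|$ up to time $t$. Norms of $z$ are taken over the same interval, which we may assume has length at least one. Differentiate (\ref{Eq:neutral}) $k$ times. The only terms on the right with $k+1$ derivatives on one factor are $B_j(\bz)z^{(k+1)}(-j)$. Since $\|z\|_{C^1}$ is small, the interpolation inequalities for $C^k$ norms \cite{Hamilton} bound all other terms by $C_k\|z\|_{C^k}$. The same inequalities give
$$C_k\|z\|_{C^k}\le\tfrac12a(t)+C'_k\|z\|_{C^0}\le\tfrac12a(t)+C_k''E .$$
After absorbing the term $\frac12a(t)$, we obtain
$$a(t)\le2\beta\,a(t-\min\tau_i)+C_k(\varrho+E),$$
where $\beta$ bounds $\sum_j|B_j|$ and is independent of $k$. So there is $\Gamma>0$, \emph{independent of $k$}, such that
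\begin{equation}\label{Eq:high}
a(t)\le C_k(\varrho+E)e^{\Gamma t}.
\end{equation}

\emph{Step 3: interpolation.} Fix $k$ so large that $\vartheta=b/(k+1)$ satisfies $2\gamma(1-\vartheta)-\Gamma\vartheta\ge\gamma$, and then fix $K$. Recall that $x$ is part of $z$. Interpolating between (\ref{Eq:low}) and (\ref{Eq:high}) on each interval $[t-1,t]$ gives
$$E\le C\varrho+C(\varrho+E^2)^{1-\vartheta}(\varrho+E)^\vartheta .$$
Young's inequality yields $E\le C(\varrho+E^2)$. Since $E(T)$ is continuous and $E(T_0)=O(\varrho)$, for small $\varrho$ we have $E(T)\le2C\varrho$ throughout the interval of existence. The solution then stays in a compact part of the domain of $f$ and $g$, and the method of steps continues it for all time.
\end{proof}

\begin{example}
Systems (a) and (b) have $\chi(s)=s+e^{-s}$, so Theorem~\ref{Thm:stab} applies to both. The assumption on the type cannot be dropped. The equation $x=x(-1)\dot x(-1)$ has $\kappa=1$ and $\chi=1$, so it has no characteristic roots at all. By induction,
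$$\pi_Nx=c_N\,x^{(N)}(-N)+(\text{jet order}<N),$$
where $c_N$ is a nonzero polynomial of jet order less than $N$. Choose an initial function supported in $(-1,0)$, arbitrarily small in $C^{N-1}$, for which $c_N\neq0$ at $t=-\frac12$. Its $N$-th derivative there can be made arbitrarily large while the lower ones are kept fixed. Then $|x(N-\frac12)|$ is arbitrarily large. So the origin is unstable, whichever $C^K$ norm is used for the initial function.
\end{example}

\section{Conclusions and Perspectives}\label{sec:6}
For analytic DDAEs in step form, one exponent decides the type and measures the loss of derivatives, and a bounded number of steps determines its sign. In the retarded case, and in the neutral case with one delay, a stable linearization implies stability of an equilibrium for smooth solutions, whatever the index.

Several questions remain. Noncausal and overdetermined DDAEs are covered only once they have been brought to step form, and systems with free inputs are not covered. For two or more independent delays, we do not know whether the denominator of a neutral reformulation can always be removed. Our reformulations are not of minimal dimension, and it would be useful to combine them with the bicausal reduction of \cite{CGB}. Finally, analyticity is used to make $\cA$ an integral domain and in Lemma~\ref{Lem:hidden}. We do not know which growth rates occur for data that are merely smooth.

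\end{document}
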